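# Quantile Regression with ReLU Recurrent Networks Has Worst-Case Sample Complexity Quadratic in the Window Length

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the window length $N$ affects quantile regression from one time series of length $n$. Suppose that the conditional quantile is computed by a ReLU recurrent neural network (RNN) with unrestricted weights and fixed, sufficiently large width and depth. For i.i.d. uniform covariates, independent errors with a regular density, and $\log n\le N\le n/2$, we show that the minimax squared $L_2$ error has exact order $\min\{1,N^2/n\}$. The sliding-window estimator of Yu et al. [2025] attains this rate. In the worst case, overlapping windows are therefore worth no more than disjoint ones, up to a constant. If the error is measured $h$ steps after the sample ends, the exact order is $\min\{1,N\min(h,N)/n\}$. For growing dense or sparse architectures, the corresponding bounds match up to a logarithmic factor. The quadratic lower bound also holds for exponentially $\beta$-mixing nonlinear autoregressions.

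## 1 Introduction

Quantile regression (QR) [Koenker and Bassett, 1978] is often applied to a time series by cutting it into overlapping windows and fitting a sequence model to all of them. Yu et al. [2025] analyzed this procedure for ReLU RNNs and sparse RNNs (SRNNs), following the least squares analysis of Jiao et al. [2024]. Their Theorem 3 gives oracle inequalities under $\beta$-mixing. From these they derived nearly optimal rates for hierarchical interaction models under exponential mixing, with $N$ held fixed.

The window length enters their analysis twice. First, the RNN is embedded in a feedforward network. For width $W$ and depth $L$, this gives an entropy bound of order $N^4W^2L^2$ up to logarithms, whose tightness in $N$ was left open by Jiao et al. [2024]. Second, a blocking argument divides the sample size by at least $N$. Tracking both factors gives a squared stochastic error of order $N^5W^2L^2/n$, again up to logarithms.

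Both factors look removable in part. The VC dimension of a fixed piecewise polynomial RNN grows at most linearly in the input length [Koiran and Sontag, 1998; see also Akpinar et al., 2019]. The loss from blocking is real for some Markov designs [Nagaraj et al., 2020], but under norm-equivalence conditions it disappears from the leading term [Ziemann et al., 2024]. When covariates and errors are i.i.d., one might therefore expect an error of order $N/n$. We show that the correct order is $N^2/n$, and that $N/n$ is the order for predicting immediately after the sample ends.

**Model.** Let $\{(\mathbf x_t,y_t)\}_{t\in\mathbb Z}$ be stationary, with $\mathbf x_t\in[0,1]^d$. Write $\boldsymbol X_t=(\mathbf x_{t-N+1},\dots,\mathbf x_t)$, and let $\Pi$ be its law. For a level $\tau\in(0,1)$, assume

$$y_t=f_0(\boldsymbol X_t)+\epsilon_t,\qquad \mathbb P(\epsilon_t\le0\mid\boldsymbol X_t)=\tau,\qquad \|f_0\|_\infty\le K,$$

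where $K\ge1$. An estimator $\widehat f$ is a function built from the observations at times $1,\dots,n$. Throughout, $n\ge2N$. We consider the risk $\mathbb E\|\widehat f-f_0\|_2^2$, with the norm of $L_2(\Pi)$ as in Yu et al. [2025], and the risk at an integer lead $h\ge1$,

$$\mathcal E_h(\widehat f)=\mathbb E\big(\widehat f(\boldsymbol X_{n+h})-f_0(\boldsymbol X_{n+h})\big)^2 .$$

**Example 1** (Independent design)**.** The $\mathbf x_t$ are i.i.d. uniform, and the $\epsilon_t$ are i.i.d. and independent of the covariates. For $h\ge N$, the window $\boldsymbol X_{n+h}$ is independent of the data, so $\mathcal E_h(\widehat f)=\mathbb E\|\widehat f-f_0\|_2^2$.

**Example 2** (Nonlinear autoregression)**.** Here $d=1$ and $\mathbf x_t=y_{t-1}$, and the $\epsilon_t$ are i.i.d. and independent of the past.

**Contributions.**

- We prove lower bounds for all estimators over RNN and SRNN targets of at least a fixed minimal size. They hold in Example 1 and in exponentially mixing instances of Example 2. They show that the factor $N$ lost in blocking cannot be recovered, and that it multiplies a second factor $N$ from the capacity of the network.
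- We prove an entropy bound in which the logarithm of the precision is added to the window length instead of multiplying it. This sharpens the oracle inequalities of Yu et al. [2025]. In Example 1 with $N\ge\log n$, the result matches the lower bound up to constants for fixed architectures.
- We give an aggregate whose stochastic error at lead $h$ scales with $h$ in place of the blocking factor. It needs a bounded window density and errors that are regular given the past, but no mixing.

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ and the constants $C$ may depend on $d$, $K$ and the constants in Assumption 1. They do not depend on $n,N,h$ or the architecture unless stated. We write $a\wedge b=\min\{a,b\}$ and $\operatorname{frac}(x)=x-\lfloor x\rfloor$, with the usual floor. Covering numbers are denoted by $\boldsymbol N(\varepsilon,L_2(Q),\mathcal F)$. The $\beta$-mixing coefficient between the observations at times $t\le0$ and $t\ge\ell$ is $\beta(\ell)$.

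## 2 Methodologies

### 2.1 RNNs and SRNNs

We use the classes of Yu et al. [2025]. Let $\sigma(x)=\max\{x,0\}$. On the input $(\mathbf x_1,\dots,\mathbf x_N)$, an RNN of width $W$ and depth $L$ computes

$$\mathbf v_0^{(t)}=P\mathbf x_t,\qquad \mathbf v_l^{(t)}=\sigma\big(A_l\mathbf v_l^{(t-1)}+B_l\mathbf v_{l-1}^{(t)}+\mathbf c_l\big)\in\mathbb R^W,\qquad \mathbf v_l^{(0)}=\mathbf 0,$$

for $1\le l\le L$. Its output at time $t$ is a linear function of $\mathbf v_L^{(t)}$, and its prediction is the output at time $N$. It has $d_\theta=(2W^2+W)L+W(d+1)$ parameters.

The class $\mathcal{RNN}(W,L,K)$ consists of the predictions of networks whose outputs are bounded by $K$ at all times and for all inputs. The subclass $\mathcal{SRNN}(W,L,K,s)$ allows at most $s$ nonzero parameters, where $2\le s\le d_\theta$.

Let $\mathcal F$ be either class, with $p=d_\theta$ in the first case and $p=s$ in the second. Define

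$$\Lambda=\log(3NWL)\wedge WL,\qquad D=p(N+L)\Lambda,\qquad D_0=p(N+L)\log(p/L).$$

We call $\mathcal F$ *admissible* if $W,L\ge C_0$ and, in the sparse case, $C_0L\le s\le W^2L$. Here $C_0$ is a sufficiently large absolute constant.

### 2.2 Quantile regression estimators

We keep the noise condition of Yu et al. [2025].

**Assumption 1.** Given $\boldsymbol X_t$, the error $\epsilon_t$ has $\tau$-quantile zero and an $l_0$-Lipschitz density $\varphi$ with $0<\underline\varphi\le\varphi(0)\le\sup\varphi\le\bar\varphi$.

The aggregate needs the following version, which is equivalent to Assumption 1 in both examples.

**Assumption 2.** Assumption 1 holds with conditioning on the $\sigma$-field $\mathcal A_t$ generated by $\{\mathbf x_u\}_{u\le t}$ and $\{y_u\}_{u<t}$.

Let $\rho_\tau(u)=(\tau-\mathbb 1(u<0))u$. The empirical risk minimizer (ERM) $\widehat f$ is any measurable choice in $\mathcal F$ that minimizes

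$$\frac1{n-N+1}\sum_{t=N}^n\rho_\tau\big(y_t-f(\boldsymbol X_t)\big)$$

to within $1/n$.

For the aggregate, suppose that $\Pi$ has a density bounded by $M\ge1$. Let $\mathcal G\subset\mathcal F$ be a smallest $(nM)^{-1/2}$-net in $L_2$ of Lebesgue measure on $[0,1]^{d\times N}$. Put $k=\lfloor(n-N)/h\rfloor+1$. Define probability weights on $\mathcal G$ and their average prediction by

$$\pi_i(f)\propto\exp\Big(-\alpha\sum_{j=0}^{i-1}\rho_\tau\big(y_{n-jh}-f(\boldsymbol X_{n-jh})\big)\Big),\qquad \widetilde f_h=\frac1{k+1}\sum_{i=0}^k\sum_{f\in\mathcal G}\pi_i(f)f .$$

The constant $\alpha$ is specified in Appendix A.3. This is a progressive mixture in the tradition of Yang and Barron [1999]. Averaging over sample lengths for stationary data appears in Han et al. [2021], and subsampling to handle a delay appears in Weinberger and Ordentlich [2002].

## 3 Statistical Theory

We first bound the capacity of the networks from both sides, and then derive upper and lower bounds on the risks.

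### 3.1 Capacity bounds

**Theorem 1.** For every probability measure $Q$ on windows and every $\varepsilon\in(0,1]$,

$$\log\boldsymbol N(\varepsilon,L_2(Q),\mathcal F)\lesssim D+p\log(1/\varepsilon).$$

For dense networks, Jiao et al. [2024] obtained the order $N^4W^2L^2\log(NWL)\log(K/\varepsilon)$. Besides lowering the power of $N$, Theorem 1 shows that precision $e^{-CN}$ costs only a constant factor. Its proof combines the layerwise count of Bartlett et al. [2019] with the connected-components method of Warren [1968] and Karpinski and Macintyre [1997].

Next we show that an RNN can consult a large table whose address is the minimum of an initial part of the window. For $b=(b_0,\dots,b_{J-1})\in\{0,1\}^J$ and $0<\delta\le1/J$, define the *cells* $I_j=[j\delta,(j+1)\delta)$ and the function

$$\psi_b=\sum_{j=0}^{J-1}b_j\mathbb 1_{I_j}.$$

Given $0<\eta\le1/2$, call $x\in[0,1]$ *regular* if $\operatorname{frac}(x/\delta)\le1-\eta$.

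**Theorem 2.** Let $d=1$, and let $W,L$ exceed an absolute constant. There is an integer $J\asymp W^2L(N+L)\log W$ with the following property. For all $b,\delta,\eta$ as above and every integer $1\le H\le\lceil N/2\rceil$, some $f_b\in\mathcal{RNN}(W,L,1)$ satisfies

$$f_b(x_1,\dots,x_N)=\psi_b\Big(\min_{t\le H}x_t\Big)$$

at every point of $[0,1]^N$ whose first $H$ entries are regular. Its outputs lie in $[0,1]$, and its weights are at most $(J/(\delta\eta))^C$ in absolute value.

The table is read by bit extraction, as in Bartlett et al. [2019] and, along the time axis, Koiran and Sontag [1998]. The digits are stored with gaps, as in Siegelmann and Sontag [1995].

### 3.2 Error bounds for QR estimators

Let $\delta_a=\inf_{f\in\mathcal F}\|f-f_0\|_2$.

**Theorem 3.** (i) Under Assumption 1, for every integer $\ell\ge1$, the ERM satisfies

$$\mathbb E\|\widehat f-f_0\|_2^2\lesssim\delta_a^2+\frac{(N+\ell)(D+p\log n)}n+\beta(\ell).$$

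(ii) Under Assumption 2, if $\Pi$ has a density bounded by $M$, then

$$\mathcal E_h(\widetilde f_h)\lesssim\delta_a^2+\frac{h\,\big(D+p\log(nM)\big)}n .$$

If each covariate has a bounded conditional density given the past, then $\log M$ is at most of order $N$. Its contribution in (ii) is then absorbed by $D$.

The next theorem is the main lower bound.

**Theorem 4.** Let $\mathcal F$ be admissible. In Example 1, for every error distribution and every $h\ge1$,

$$\mathfrak R_h:=\inf_{\widehat f}\sup_{f_0\in\mathcal F}\mathcal E_h(\widehat f)\gtrsim1\wedge\frac{(h\wedge N)D_0}n ,$$

where the infimum is over all estimators. The bound remains true if the targets are restricted to networks with weights at most $(nWL)^C$.

**Corollary 1.** In Example 1, suppose that Assumption 1 holds, $\mathcal F$ is admissible, and $\log n\le N+L$. Then

$$1\wedge\frac{(h\wedge N)D_0}n\ \lesssim\ \mathfrak R_h\ \lesssim\ 1\wedge\frac{(h\wedge N)D}n .$$

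For $h\ge N$, the ERM attains the upper bound. The ratio $D/D_0$ is at most logarithmic in $NWL$. It is bounded if $WL$ is bounded, or if $p/L\ge(NWL)^c$ for a fixed $c>0$. In particular, for a fixed admissible architecture, with constants depending on it,

$$\mathfrak R_h\asymp1\wedge\frac{N(h\wedge N)}n,\qquad \inf_{\widehat f}\sup_{f_0\in\mathcal F}\mathbb E\|\widehat f-f_0\|_2^2\asymp1\wedge\frac{N^2}n .$$

The corollary follows from Theorem 4, from Theorem 3(i) with $\ell=N$ and $\beta(N)=0$, and from Theorem 3(ii) with $M=1$.

Thus the power $N^5$ implicit in the oracle inequalities of Yu et al. [2025] can be lowered to $N^2$ and no further. With $n$ independent windows, Lemma 4 below would give error $O(D/n)$. Applied to the $\lfloor n/N\rfloor$ disjoint windows of one series, the same lemma already gives $O(ND/n)$.

In an autoregression, a window contains earlier responses, so an estimator could try to learn from the test window itself. The lower bound survives this.

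**Theorem 5.** Let $\mathcal F$ be admissible, $d=1$ and $N\ge3$. There are an error distribution satisfying Assumption 1, depending only on $\tau$, and a finite set $\mathcal F_0\subset\mathcal F$ such that the following hold.

(i) Each $f_0\in\mathcal F_0$ defines a unique stationary autoregression with values in $[0,1]$. Its window density is at most $3^N$. Moreover, $\beta(j\ell_0)\le n^{-j}$ for all $j\ge1$, where $\ell_0\lesssim N\log n$.

(ii) Every estimator satisfies

$$\max_{f_0\in\mathcal F_0}\mathbb E\|\widehat f-f_0\|_2^2\gtrsim1\wedge\frac{ND_0}n .$$

For a fixed architecture and $N\ge\log n$, Theorem 3(i) matches this bound up to a factor $\log n$. For the same processes, Theorem 3(ii) gives one-step error $O(N/n)$.

**Remark 1.** The lower bounds combine three ideas.

- **A persistent address.** A sliding minimum changes rarely, a fact used in document fingerprinting [Schleimer et al., 2003]. One small covariate controls about $N/2$ consecutive responses.
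- **Unseen entries.** A cell of probability about $1/n$ is often absent from the sample, yet it governs windows of total probability about $N/n$. This amplifies the classical unseen-point argument [Ehrenfeucht et al., 1989]. By Theorem 2, a fixed RNN can hold a number of such entries proportional to $N$.
- **A mask that leaves the window.** In the autoregression, the table entry is multiplied by a sign taken from the oldest observation, as in a nonsingular shift register [Golomb, 1967]. The window law is then almost the same for all tables, so the test window reveals almost nothing about the table.

## 4 Conclusion

In the independent design, a fixed admissible RNN class needs on the order of $N^2$ observations to reach a small constant $L_2$ error in the worst case. For one-step prediction it needs only on the order of $N$. The sliding-window ERM is rate-optimal for the first task.

The lower bounds concern network targets, and hence the oracle inequalities of Yu et al. [2025]. They do not address a hierarchical interaction model of fixed level, and the hard networks are not contractive. The gap between $\Lambda$ and $\log(p/L)$ remains for intermediate architectures. The aggregate is not computationally efficient, and we do not know whether the ERM attains its one-step rate.

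# Appendix

Appendix A proves the theorems, stating each lemma before its use. Appendix B proves the lemmas that are not quoted from the literature.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Fix $p$ parameter positions and set all other parameters to zero. Write $f_\theta$, $\theta\in\mathbb R^p$, for the resulting prediction, with no bound imposed on the output. For each input, it is locally Lipschitz in $\theta$.

**Lemma 1** (Theorem 6.2.1 in Matoušek [2002])**.** Consider $m\ge p\ge2$ polynomials of degree at most $\Delta$ on $\mathbb R^p$. The sets on which their sign vector in $\{-,0,+\}^m$ is constant have at most $(50\Delta m/p)^p$ connected components in total.

**Lemma 2.** For any $k\le p$ windows $X_i$ and numbers $c_i$, the set $\{\theta:f_\theta(X_i)=c_i\text{ for all }i\le k\}$ has at most $e^{CD}$ connected components.

*Proof of Theorem 1.*

**Step 1: Packing on finitely many windows.** Fix windows $X_1,\dots,X_m$. Take $R$ members of $\mathcal F$ supported on the chosen positions, any two of which differ by more than $\varepsilon$ at some $X_i$. Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $[0,\varepsilon)$. List the functions

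$$\theta\mapsto f_\theta(X_i)-c,\qquad i\le m,\quad c\in(\omega_i+\varepsilon\mathbb Z)\cap[-K,K],$$

as $\phi_1,\dots,\phi_{m'}$, where $m'\le m(2K/\varepsilon+1)$.

A locally Lipschitz image of $\mathbb R^p$ in $\mathbb R^{p+1}$ has measure zero. Also, two functions in the list with the same index $i$ have no common zero. Hence, almost surely, no $p+1$ of the $\phi_k$ have a common zero. Almost surely, none of them vanishes at any of our $R$ networks. Fix such $\omega_i$. The networks then give $R$ distinct sign vectors $\varsigma\in\{\pm1\}^{m'}$.

For one such vector, let $E=\{\theta:\varsigma_k\phi_k(\theta)\ge0\text{ for all }k\}$. Choose a point of $E$ at which the set $I$ of vanishing indices is as large as possible. Then $|I|\le p$. Let $Z_I=\{\theta:\phi_k(\theta)=0\text{ for }k\in I\}$. By maximality,

$$E\cap Z_I=Z_I\cap\{\theta:\varsigma_k\phi_k(\theta)>0\text{ for all }k\notin I\}.$$

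This set is nonempty, closed and open in $Z_I$, so it contains a component of $Z_I$. That component determines $\varsigma_k$ for every $k\notin I$.

Thus $\varsigma$ is determined by $I$, its signs on $I$, and a component of $Z_I$. Lemma 2 gives $R\le(2m'+1)^pe^{CD}$.

There are at most $d_\theta^p$ choices of positions, and $p\log d_\theta\lesssim D$. Therefore every such separated family in $\mathcal F$, with arbitrary supports, satisfies

$$\log R\lesssim D+p\log(m/\varepsilon).\tag{A.1}$$

**Step 2: Passing to $L_2(Q)$.** Take $R\ge2$ members of $\mathcal F$ at pairwise $L_2(Q)$ distance greater than $\varepsilon$. Each pair differs by more than $\varepsilon/2$ on a set of $Q$-measure at least $3\varepsilon^2/(16K^2)$. By a union bound, some sample of $m=\lceil11K^2\varepsilon^{-2}\log R\rceil$ windows witnesses this for all pairs. By (A.1),

$$\log R\le C\big(D+p\log(1/\varepsilon)\big)+Cp\log(1+\log R).$$

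The last term is at most $\frac12\log R+C'p\log(2p)$, and $p\log(2p)\lesssim D$. This bounds the packing number. A maximal packing is a cover with centers in $\mathcal F$. □

### A.2 Proof of Theorem 2

A *signal* is an affine function of the units of one layer. We use five operations, each requiring a bounded number of layers.

- A nonnegative signal is copied to the next layer by one unit.
- The *gate* $\sigma(y/\eta+1)-\sigma(y/\eta)$ equals $\mathbb 1(y\ge0)$ unless $-\eta<y<0$. In particular, it is exact if $\operatorname{frac}(y)\le1-\eta$.
- For $y\in[0,Y]$ and $\chi\in\{0,1\}$, the product $y\chi$ equals $\sigma(y-Y(1-\chi))$.
- One recurrent unit computes a running sum of nonnegative signals, and hence the clock $t$. Two units compute a running maximum of nonnegative signals $\xi_t$, through $m_t=\sigma(m_{t-1})+\sigma(\xi_t-m_{t-1})$.
- Any table $\Theta:\{0,\dots,V-1\}^2\to[0,1]$ is read in width $O(V)$ by
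$$\Theta(u,v)=\sum_i\sigma\Big(\sum_j\Theta(i,j)\mathbb 1(v=j)-\mathbb 1(u\ne i)\Big).\tag{A.2}$$
Each indicator here is affine in gates with integer inputs.

Let $V=2^q\ge2$, let $G\ge1$ be an integer, and put

$$T=\max\{G,\lceil N/2\rceil\},\qquad J=GV^2qT.$$

We construct a network of width $O(V)$ and depth $O(G)$. Only a bounded number of signals are carried between the following steps.

**Step 1: The minimum.** The signal $\sigma(1-x_t-\sigma(t-H))$ equals $1-x_t$ for $t\le H$ and zero afterwards. One minus its running maximum is $\kappa=\min_{i\le t\wedge H}x_i$. Compute

$$\chi=1-\mathbb 1(\kappa/\delta-J\ge0),\qquad z=\chi\kappa/\delta\in[0,J).$$

By regularity, $\operatorname{frac}(z)\le1-\eta$ at all times. Both $z$ and $\chi$ are constant for $t\ge H$.

**Step 2: The address.** Write

$$z=\big(((aV+u)V+v)q+r\big)T+c,$$

with integers $0\le a<G$, $0\le u,v<V$, $0\le r<q$, and a real number $c\in[0,T)$.

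To obtain $a$, use $G$ layers. Each subtracts $V^2qT$ if the current remainder is at least that large, and counts the subtraction. Each of $u,v,r$ is then a sum of fewer than $V$ gates. Every gate input differs from $z$ by an integer, so all gates are exact.

**Step 3: The stored word.** For each $(a,u,v)$ and $0\le i<T$, let $k_i\in\{0,\dots,V-1\}$ be the integer whose binary digit in position $r$, for $0\le r<q$, is

$$b_{(((aV+u)V+v)q+r)T+i}.$$

Define

$$w_{a,u,v}=\sum_{i<T}k_i(2V)^{-i-1}\in[0,1/2).$$

For each of the $G$ possible values $a'$ in turn, read $w_{a',u,v}$ by (A.2), multiply it by $\mathbb 1(a=a')$, and add it to a total. This gives $w=w_{a,u,v}$ in $O(G)$ layers.

**Step 4: Shifting the word.** Let

$$S(e)=2Ve-\sum_{k=1}^{V-1}\mathbb 1(2Ve-k\ge0).$$

Then $S(0)=0$ and $2VS^i(w)=k_i+S^{i+1}(w)$, where $0\le S^{i+1}(w)<1/2$ and $k_i=0$ for $i\ge T$. The gates in $S$ are therefore exact along this orbit. We compute $S^{\lfloor c\rfloor}(w)$ in one of two ways.

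If $T=\lceil N/2\rceil$, one recurrent layer of width $O(V)$ computes

$$e_t=S(e_{t-1})+w\,\mathbb 1(t=H),\qquad e_0=0.$$

Its units are $\sigma(2Ve_{t-1}+w\mathbb 1(t=H))$ and those of the gates in $S$, and $e_t$ is linear in them. Thus $e_t=0$ for $t<H$ and $e_{H+i}=S^i(w)$. Higher layers form the running sum of

$$e_t\,\mathbb 1(t-H\le c<t-H+1).$$

Since $H+T-1\le N$, this sum equals $S^{\lfloor c\rfloor}(w)$ at time $N$.

Otherwise $T=G$. Start from $e=w$, and for $i=1,\dots,G-1$ replace $e$ by $S(e)$ if $c\ge i$. Each replacement takes a bounded number of layers.

**Step 5: The output.** The sum of the gates in $S$, evaluated at $S^{\lfloor c\rfloor}(w)$, is $k_{\lfloor c\rfloor}$. Read its binary digit in position $r$ by (A.2), and multiply by $\chi$. The result is $\chi b_{\lfloor z\rfloor}=\psi_b(\kappa)$. A last layer applies $y\mapsto\sigma(y)-\sigma(y-1)$, so all outputs lie in $[0,1]$ for all inputs.

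Every weight is bounded by a fixed power of $J/(\delta\eta)$. Finally, choose $V\asymp W$ and $G\asymp L$ so that the network fits, and pad it with zero units and copying layers. Then $J\asymp W^2L(N+L)\log W$. □

### A.3 Proof of Theorem 3

Write $Z_t=(\boldsymbol X_t,y_t)$, and let $\mathsf P$ denote expectation under its law. Define

$$g_f(Z_t)=\rho_\tau\big(y_t-f(\boldsymbol X_t)\big)-\rho_\tau\big(y_t-f_0(\boldsymbol X_t)\big).$$

Then $|g_f|\le|f-f_0|\le2K$. By continuity in the parameters, suprema over $\mathcal F$ can be taken over a countable subset. The next lemma is a conditional form of Lemma 6 in Yu et al. [2025].

**Lemma 3.** Under Assumption 1, there are constants $c_1,c_2>0$ such that, for every $f\in\mathcal F$,

$$c_1(f-f_0)^2(\boldsymbol X_t)\le\mathbb E[g_f(Z_t)\mid\boldsymbol X_t]\le c_2(f-f_0)^2(\boldsymbol X_t).$$

Under Assumption 2, the same holds with conditioning on $\mathcal A_t$.

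**Lemma 4.** Under Assumption 1, the empirical measure $\mathsf P_k$ of $k\le n$ independent copies of $Z_0$ satisfies

$$\mathbb E\sup_{f\in\mathcal F}(\mathsf Pg_f-2\mathsf P_kg_f)\lesssim(D+p\log n)/k .$$

**Lemma 5** (Coupling lemma of Berbee [1979], applied successively)**.** Let $U_1,\dots,U_k$ be random vectors. Suppose that the $\beta$-coefficient between each $U_i$ and $(U_1,\dots,U_{i-1})$ is at most $\beta$. On an enlarged probability space there are independent $U_i^*$, distributed as $U_i$, with $\mathbb P(U_i^*\ne U_i)\le\beta$.

*Proof of Theorem 3.* (i) Let $\widehat{\mathsf P}$ be the empirical measure of $Z_N,\dots,Z_n$. Split these indices into residue classes modulo $N+\ell-1$. Within a class, each window begins $\ell$ steps after the previous one ends, so Lemma 5 applies with $\beta(\ell)$.

Replacing one observation changes $2\sum_tg_f(Z_t)$ by at most $8K$. Apply Lemma 4 to each nonempty coupled class, and average with weights proportional to the class sizes. Since $n-N+1\ge n/2$,

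$$\mathbb E\sup_f(\mathsf Pg_f-2\widehat{\mathsf P}g_f)\le C\frac{(N+\ell)(D+p\log n)}n+8K\beta(\ell)=:\Gamma .$$

For every fixed $f\in\mathcal F$, the definition of the ERM now gives

$$\mathbb E\,\mathsf Pg_{\widehat f}\le2\,\mathbb E\,\widehat{\mathsf P}g_{\widehat f}+\Gamma\le2\mathsf Pg_f+2/n+\Gamma .$$

Apply Lemma 3 to both sides and take the infimum over $f$.

(ii) Set $\alpha=(2K)^{-1}\wedge(c_1/2)$. For $f\in\mathcal G$, define

$$\pi_i'(f)\propto\exp\Big(-\alpha\sum_{j=0}^{i-1}g_f(Z_{jh})\Big),\qquad \Phi_i=\log\Big[\frac1{|\mathcal G|}\sum_{f\in\mathcal G}\exp\Big(-\alpha\sum_{j=0}^{i-1}g_f(Z_{jh})\Big)\Big].$$

By stationarity, $(\pi_i,\boldsymbol X_{n+h})$ has the same law as $(\pi_i',\boldsymbol X_{ih})$. Jensen's inequality gives

$$\mathcal E_h(\widetilde f_h)\le\frac1{k+1}\sum_{i=0}^kr_i,\qquad r_i=\mathbb E\sum_f\pi_i'(f)(f-f_0)^2(\boldsymbol X_{ih}).$$

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

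$$\Phi_{i+1}-\Phi_i\le\sum_f\pi_i'(f)\big(-\alpha g_f(Z_{ih})+\alpha^2g_f(Z_{ih})^2\big).$$

The weights $\pi_i'$ are $\mathcal A_{ih}$-measurable. Lemma 3 therefore yields $\mathbb E(\Phi_{i+1}-\Phi_i)\le-\alpha c_1r_i/2$.

By the density bound, some $\bar f\in\mathcal G$ has $\|\bar f-f_0\|_2\le\delta_a+n^{-1/2}$. Keeping only its term in $\Phi_{k+1}$ gives

$$\mathbb E\Phi_{k+1}\ge-\log|\mathcal G|-\alpha c_2(k+1)(\delta_a+n^{-1/2})^2 .$$

As $\Phi_0=0$, summing over $i$ shows that

$$\mathcal E_h(\widetilde f_h)\lesssim\delta_a^2+\frac1n+\frac{\log|\mathcal G|}{k+1}.$$

Finally, $k+1\ge n/(2h)$, and Theorem 1 gives $\log|\mathcal G|\lesssim D+p\log(nM)$. □

### A.4 Proof of Theorem 4

Let $W'=W$ in the dense case and $W'=\lfloor\sqrt{s/(4L)}\rfloor$ in the sparse case. A network of width $W'$ and depth $L$ that reads only the first coordinate has at most $4W'^2L$ nonzero parameters. If its outputs are bounded by $1$, it thus belongs to $\mathcal F$.

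Take $J$ from Theorem 2 with width $\lfloor W'/2\rfloor$ and depth $\lfloor L/2\rfloor$, so that $J\asymp D_0$. Here and in Appendix A.5, set $1/\delta=4\max\{n,J\}$.

**Lemma 6.** Let $\kappa$ be the minimum of $H'$ independent variables, and let it be independent of a collection of at most $2n$ further variables. Suppose that each of these $H'$ variables and each further variable lies in $[0,1]$ and has density $1$ on $[0,1/4]$. With probability at least $\frac1{16}(1\wedge H'J/n)$, the value $\kappa$ lies in a cell containing none of the further variables.

*Proof of Theorem 4.* Let $H=h\wedge\lceil N/2\rceil$, and draw $b$ uniformly from $\{0,1\}^J$. Write $x_t$ for the first coordinate of $\mathbf x_t$. All targets below take values in $[0,1]$, so we may assume that the estimator does too.

First consider the ideal target $\psi_b(\min_{t\le H}x_t)$. The responses $y_1,\dots,y_n$ use the covariates at times $2-N,\dots,n-N+H$, of which there are at most $2n$. The target at $\boldsymbol X_{n+h}$ uses the minimum $\kappa$ of those at times $n+h-N+1,\dots,n+h-N+H$. These two sets of times are disjoint because $h\ge H$.

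Condition on all covariates and errors, and suppose that the event of Lemma 6 occurs with $\kappa\in I_j$. Flipping $b_j$ leaves the data and the test window unchanged, but changes the target value by $1$. The conditional mean squared error is therefore at least $1/4$. The Bayes risk in the ideal model is at least

$$\frac1{64}\Big(1\wedge\frac{HJ}n\Big).$$

Now use the networks $f_b$ of Theorem 2 with $\eta=1/(400n^2)$. Since $1/\delta$ is an integer, each covariate is irregular with probability $\eta$. The data and the target value thus agree with their ideal versions except with probability $3n\eta\le1/(128n)$. The loss is at most $1$, so the Bayes risk remains at least $\frac1{128}(1\wedge HJ/n)$.

Finally, $H\ge(h\wedge N)/2$, and the weight bound follows from Theorem 2. □

### A.5 Proof of Theorem 5

Let $\zeta_t$ be i.i.d. with density $3(1-3|z|)_+$ and $\tau$-quantile $q_\tau$. The errors $\epsilon_t=\zeta_t-q_\tau$ satisfy Assumption 1. Put $H=\lceil N/2\rceil$ and $u(y)=1\wedge3|y-\frac12|$, and use the convention $\operatorname{sgn}(0)=1$.

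**Step 1: An ideal process.** For $b\in\{0,1\}^J$, consider

$$y_t=\frac12+\frac{s_t}6+\zeta_t,\qquad s_t=\operatorname{sgn}\Big(y_{t-N}-\frac12\Big)(-1)^{\psi_b(\kappa_t)},\qquad \kappa_t=\min_{1\le i<H}u(y_{t-N+i}).\tag{A.3}$$

All values lie in $[0,1]$. Let $\nu$ be the law of $\frac12+\frac s6+\zeta_0$, where $s$ is an independent fair sign. This law is symmetric about $\frac12$ and has density $\frac32$ on $[\frac13,\frac23]$. Hence $u(y)$ has density $1$ on $[0,\frac12]$ when $y\sim\nu$.

Suppose that $(y_{t-N},\dots,y_{t-1})\sim\nu^{\otimes N}$. Given the last $N-1$ entries, $s_t$ is a fair sign. So $y_t$ has law $\nu$ and is independent of those entries. Thus $\nu^{\otimes N}$ is invariant for every $b$.

**Step 2: The ideal lower bound.** Draw $b$ uniformly. Independently, draw the initial window $(y_{1-N},\dots,y_0)$ and a test window from $\nu^{\otimes N}$. Run (A.3) up to time $n$.

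Apply Lemma 6, with $H'=H-1\ge N/4$, to the minimum in the test window and the variables $u(y_t)$ for $1-N\le t\le n$. Suppose that its event occurs with the cell $I_j$. Flipping $b_j$ leaves the trajectory unchanged, and hence preserves the event. It changes the target at the test window by $1/3$. The Bayes risk is therefore at least

$$\frac1{576}\Big(1\wedge\frac{(H-1)J}n\Big).\tag{A.4}$$

**Step 3: Mixing of the ideal process.** For either value of $s_t$, the conditional density of $y_t$ is at least $\frac34$ on $\{|y-\frac12|\le\frac1{12}\}$. By symmetry, we can generate $y_t$ as follows. With probability $\frac18$, *refresh* by setting $y_t=\frac12+U_t$, where $U_t$ is uniform on $[-\frac1{12},\frac1{12}]$. Otherwise set $y_t=\frac12+s_tV_t$, where $V_t$ has a fixed residual law. All these choices are independent.

Drive two copies with arbitrary initial windows by the same choices from time $1$. Their values of $u(y_t)$ agree for $t\ge1$, so their values of $\kappa_t$ agree for $t\ge N$. A refresh at time $t\ge1$ then makes the copies agree at $t,t+N,t+2N,\dots$.

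Their windows at time $kN$ coincide if each residue class modulo $N$ has had a refresh. From any start, the window at that time is thus within $N(7/8)^k$ of $\nu^{\otimes N}$ in total variation.

**Step 4: Realization by a network.** Feed the network of Theorem 2 with $u(x_t)$ for $t\ge2$, and with $1$ at $t=1$. Call its output $B\in[0,1]$. In a parallel running sum, store the value $B'\in[0,1]$ of the gate for $\mathbb 1(x_1\ge\frac12)$. Output

$$f_0=\tfrac13+q_\tau+\tfrac13|B-B'| .$$

This adds bounded width and depth, and all outputs lie in $[0,1]$. These networks form $\mathcal F_0\subset\mathcal F$.

Call $y$ *exceptional* if $u(y)$ is irregular or $y\in(\frac12-\eta,\frac12)$. The exceptional set has Lebesgue measure at most $5\eta/3$. On windows with no exceptional entry, the autoregression defined by $f_0$ follows (A.3).

From any window, its next value lies in $[0,1]$ and has density at most $3$. That value is therefore exceptional with probability at most $5\eta$. This also gives the density bound $3^N$.

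**Step 5: Transferring the bounds.** Start the actual process anywhere. At time $N$, start an ideal process from its current window, using the same $\zeta_t$. The two agree as long as no value generated since time $1$ is exceptional. By Step 3, the law of the actual window at time $\ell_0=(k+1)N$ is within

$$\gamma=N(7/8)^k+5\ell_0\eta$$

of $\nu^{\otimes N}$. Choose $k=\lceil C\log n\rceil$ and $\eta=n^{-C}$, with $C$ large enough that $2\gamma+10n\eta\le10^{-4}/n$.

The $\ell_0$-step kernel of the window chain then contracts total variation by a factor of at most $2\gamma\le1/n$. The chain has a unique invariant law, which is within $\gamma$ of $\nu^{\otimes N}$, and $\beta(j\ell_0)\le n^{-j}$. This proves (i).

For each $b$, couple the stationary initial window and an independent test window with their ideal versions, and use the same $\zeta_t$. The data, the test window and the target value all agree except with probability

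$$2\gamma+5(n+2N)\eta\le10^{-4}/n .$$

After clipping the estimator to $[0,1]$, the loss is at most $1$. The actual Bayes risk is therefore at least half of (A.4). This proves (ii). □

## B Proofs of Lemmas

### B.1 Proof of Lemma 2

Unrolling the network on one window gives $U=NWL$ units. Assign the units of layer $l$ at time $t$ to stage $l+t-1$. Each unit depends only on the input and on earlier stages, and there are $N+L-1$ stages. Call a unit active if its preactivation is positive.

Once the activity of earlier stages is fixed, every preactivation at stage $j$ is a polynomial in $\theta$ of degree at most $j+1$. Once all activities are fixed, the prediction is a polynomial of degree at most $\Delta=N+L+1$.

By Lemma 1, each stage multiplies the number of joint activity patterns on the $k\le p$ windows by at most $(50\Delta U)^p$. There are also at most $2^{pU}$ patterns in total. Their number is thus at most

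$$(50\Delta U)^{p(N+L)}\wedge2^{pU}\le e^{CD}.$$

Fix one pattern. The parameters that realize it and solve the $k$ equations form a union of sign sets of at most $p(U+1)$ fixed polynomials of degree at most $\Delta$. By Lemma 1, this is a union of at most $(50\Delta(U+1))^p\le e^{CD}$ connected sets. Summing over the patterns proves the claim. □

### B.2 Proof of Lemma 3

Let $F$ be the conditional distribution function of $\epsilon_t$, and let $v=(f-f_0)(\boldsymbol X_t)$. The conditional mean of $g_f$ is

$$\int_0^v(F(u)-\tau)\,du .$$

This is at most $\bar\varphi v^2/2$. Put $r=2K\wedge\underline\varphi/(2l_0)$. The density is at least $\underline\varphi/2$ on $[-r,r]$. For $|u|\le2K$, the difference $F(u)-\tau$ therefore has the sign of $u$ and magnitude at least $\underline\varphi r|u|/(4K)$. We may take $c_1=\underline\varphi r/(8K)$ and $c_2=\bar\varphi/2$. □

### B.3 Proof of Lemma 4

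We use offset symmetrization [Liang et al., 2015]. Let $B=\max\{2K,1/c_1\}$ and $\lambda=1/(2B)$. By Lemma 3, each $g=g_f$ satisfies $|g|\le B$ and $\mathsf Pg^2\le B\,\mathsf Pg$.

Put $\bar g=2g-\lambda g^2$, so that $|\bar g|\le\frac52|g|$. Then

$$\mathsf Pg-2\mathsf P_kg\le2(\mathsf P-\mathsf P_k)g-2\lambda\mathsf Pg^2=(\mathsf P-\mathsf P_k)\bar g-\lambda(\mathsf P+\mathsf P_k)g^2 .$$

Introduce an independent second sample, and swap corresponding observations according to independent fair signs $\xi_i$. The expected supremum is at most

$$\frac2k\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^k\big(\xi_i\bar g_f(Z_i)-\lambda g_f(Z_i)^2\big).$$

Condition on the sample. Each summand is $4$-Lipschitz in the value of $f$. Replacing $\mathcal F$ by a $(1/n)$-net in the empirical $L_2$ norm therefore changes the bound by at most $8/n$.

For a fixed $f$, let $\Sigma_f$ denote the sum, and put $a=8\lambda/25$. Then

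$$\mathbb E_\xi e^{a\Sigma_f}\le\exp\Big(\big(\tfrac{25}8a^2-a\lambda\big)\sum_ig_f(Z_i)^2\Big)=1 .$$

The expected maximum over the net is thus at most $a^{-1}$ times the logarithm of its size. Theorem 1 completes the proof. □

### B.4 Proof of Lemma 6

The cells partition $[0,J\delta)\subset[0,1/4]$. The probability that $\kappa$ lies in one of them is

$$1-(1-J\delta)^{H'}\ge\tfrac12(1\wedge H'J\delta)\ge\tfrac18(1\wedge H'J/n).$$

Given its cell, the probability that some further variable lies in that cell is at most $2n\delta\le1/2$. □
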